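# Fair Regression on Networks with Gromov–Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the prediction of a real score for every pair of individuals in a network. Demographic Parity then asks that the predicted matrix be independent of the vector of sensitive attributes. We prove that, as the network grows, the smallest squared risk of any fair algorithm converges to the value of a Gromov–Wasserstein barycenter problem, and we give a predictor that attains this value. An algorithm that beats it by a constant exposes sensitive attributes to an observer who knows only a bounded number of them. We also determine the whole limiting trade-off between risk and leaked information: encoding each individual separately is optimal at every level. Finally, we give a post-processing procedure that is exactly fair given the group sizes, for any exchangeable network and any base estimator, without held-out data. One version is uniformly optimal among procedures with this guarantee. Another runs in polynomial time for dot-product scores of fixed dimension and attains the minimax rate, up to a logarithm in dimension four.

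## 1 Introduction

Many predictions concern two people at once: whether they will form a link, collaborate well, or suit each other as mentor and student. Such scores are used jointly. They are turned into recommendation lists, communities and centrality rankings, and a fairness guarantee should survive these uses.

For one individual at a time, regression under Demographic Parity is well understood. Chzhen, Denis, Hebiri, Oneto and Pontil [1], and independently Le Gouic, Loubes and Rigollet [2], showed that the optimal fair predictor is given by a Wasserstein barycenter. The former also gave a post-processing rule with distribution-free fairness guarantees. Applied to pairs, their formula makes each score independent of the two attributes involved. This property, a form of *dyadic* fairness, says little about the matrix. In Section 5, every score is dyadically fair while the matrix reveals the groups.

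We therefore require the whole predicted matrix to be independent of the attributes, and we solve the resulting problem. The solution is easy to describe when the scores have the form $f^*((x,s),(x',t))$, with features $x,x'$ and groups $s,t$ of frequencies $p_s,p_t$. Give each individual $i$ a counterpart $U_{i,s}$ in every group $s$, the counterpart in their own group being themselves. Then predict
$$
\hat Y_{ij}=\sum_{s,t}p_sp_t\,f^*\big((U_{i,s},s),(U_{j,t},t)\big).
$$
In [1], counterparts have equal ranks. Here they have matching roles in the network, and the matching solves a Gromov–Wasserstein problem. The main difficulty is the converse. An algorithm may inspect the entire network and correlate its $n^2$ outputs in any way, and we must show that this gains nothing in the limit.

**Contributions and organization.** Section 2 characterizes the optimal fair predictor, allowing also for features attached to pairs (Theorem 2.2). It shows that a far weaker requirement than independence has the same price, and gives the trade-off between risk and leakage (Theorem 2.3). Section 3 describes the post-processing procedure. Section 4 proves its exact fairness, its uniform optimality, and upper and lower risk bounds. Section 5 solves an example in which no entrywise correction of the scores is both fair and useful.

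**Related work.** The results of [1, 2] have been extended to relaxed parity [3], other losses [4], and prediction without the sensitive attribute [5, 6]. These works treat one individual at a time.

Fair link prediction is mostly studied under dyadic criteria [7, 8], whose limits for ranking are discussed in [9]. Closest to us are Laclau et al. [10] and Yang et al. [11], who repair the rows of an adjacency matrix by optimal transport, and Bose and Hamilton [12], who train node embeddings to be independent of the attribute. That independent embeddings suffice for fairness is easy to see. To our knowledge, their optimality, the value of the optimum, and an exact distribution-free guarantee for the whole matrix are new.

Gromov–Wasserstein distances and barycenters come from [13, 14], and a version with metric-valued kernels is studied in [15]. The description of signals independent of an attribute through couplings appears in [16]. Single-letter privacy trade-offs are classical when distortion is a sum over individuals [17], which is not the case here.

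Our converse uses the pinning lemma [18, 19] and the device of enumerating the labels of a small sample [20]. Like [1], our fairness proof rests on exchangeability. The rate for dot products uses the linearization of Zhang et al. [21] and an empirical process bound from [22].

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbols $\mathcal W_2$, $\mathrm{TV}$, $H$ and $\mathrm{MI}$ denote the Wasserstein-2 distance, total variation, entropy and mutual information. The letter $c$ denotes absolute constants, and $c_d$ constants depending on $d$ only. Both may change from line to line.

Let $\mathcal M$ be the set of symmetric $n\times n$ matrices with entries in $[-1,1]$, and put $\|M\|_n^2=n^{-2}\sum_{i,j}M_{ij}^2$. Permutations act by $M^\sigma_{ij}=M_{\sigma(i)\sigma(j)}$ and $\mathbf s^\sigma_i=s_{\sigma(i)}$, so that $(M^\sigma)^\tau=M^{\sigma\tau}$. The group of permutations fixing $\mathbf s$ is $\mathfrak S_{\mathbf s}$.

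## 2 The problem

The individuals $Z_i=(X_i,S_i)$, $i\in[n]$, are i.i.d. copies of $Z=(X,S)\sim P$. The feature $X$ lies in a Polish space. The attribute $S$ takes $K\ge2$ values, with probabilities $p_s>0$. Let $P_s$ be the law of $X$ given $S=s$, and $\mathbf S=(S_1,\dots,S_n)$. For $i<j$,
$$
Y_{ij}=F_{ij}+\xi_{ij},\qquad F_{ij}=f^*(Z_i,Z_j,E_{ij})\in[-1,1].
$$
Given the individuals, the pair features $E_{ij}$ are independent, and $F_{ij}$ has a law $\nu_{Z_i,Z_j}$ with $\nu_{z,z'}=\nu_{z',z}$. Let $Q_{z,z'}\in L^2(0,1)$ be the quantile function of $\nu_{z,z'}$. Then
$$
F_{ij}=Q_{Z_i,Z_j}(V_{ij}),
$$
where $V_{ij}$ is the conditional rank of $F_{ij}$, with ties broken at random. The $V_{ij}$ are i.i.d. uniform and independent of the individuals. We call the model *node-driven* if there are no pair features, so that $F_{ij}=f^*(Z_i,Z_j)$.

A *predictor* is a random matrix $\hat Y\in\mathcal M$. It may depend in any way on all features and attributes, on training data, on the model, and on its own randomness. The test noise $\xi_{ij}$ is centered given all of these, so the mean squared error equals, up to a constant,
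$$
\mathcal R(\hat Y)=\binom n2^{-1}\sum_{i<j}\mathbf E(F_{ij}-\hat Y_{ij})^2 .
$$

**Definition 2.1 (Demographic Parity on a network).** A predictor $\hat Y$ is *fair* if it is independent of $\mathbf S$.

Equivalently, every statistic computed from $\hat Y$ is independent of the attributes. For $n=2$ this is the problem of [1], with attribute $(S_1,S_2)$.

Let $\Pi$ be the set of couplings of the laws $P_s$, that is, laws of tuples $u=(u_s)_s$ with $u_s\sim P_s$. Define
$$
\mathcal R^*=\min_{\pi\in\Pi}\iint\Big[\min_{\nu}\sum_{s,t}p_sp_t\,\mathcal W_2^2\big(\nu_{(u_s,s),(u'_t,t)},\nu\big)\Big]d\pi(u)\,d\pi(u'). \tag{1}
$$
The inner problem is the Wasserstein barycenter problem of [1]. The outer one is quadratic in $\pi$, of Gromov–Wasserstein type.

**Theorem 2.2 (Characterization of the optimal fair predictor).** *The minimum in (1) is attained at some $\pi^*$, and*
$$
\lim_{n\to\infty}\ \inf_{\hat Y\text{ fair}}\mathcal R(\hat Y)=\mathcal R^* .
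$$
*Draw $U_i$ from $\pi^*$ conditioned on $u_{S_i}=X_i$, independently for each $i$. For every $n$, the predictor*
$$
\hat Y^*_{ij}=\sum_{s,t}p_sp_t\,Q_{(U_{i,s},s),(U_{j,t},t)}(V_{ij}) \tag{2}
$$
*is fair and has risk $\mathcal R^*$.*

**Weaker requirements.** Exact independence may seem too much to ask, so we consider two relaxations.

For the first, an observer sees $\hat Y$ and the attributes of $k$ random individuals, and tries to infer the attribute of another random individual. With $I,L_1,\dots,L_k$ independent and uniform on $[n]$, set
$$
\mathrm{Adv}_k(\hat Y)=\mathbf E\,\mathrm{TV}\Big(\mathrm{Law}\big(S_I\mid \hat Y,I,(L_l,S_{L_l})_{l\le k}\big),\,p\Big).
$$
For two equally likely groups, the best guess of $S_I$ is right with probability $\frac12+\mathrm{Adv}_k$.

For the second, we allow $\rho\ge0$ nats of leakage per individual:
$$
\mathcal R_n(\rho)=\inf\{\mathcal R(\hat Y):\mathrm{MI}(\hat Y;\mathbf S)\le n\rho\}.
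$$

A *representation* is a random element $U$ of a standard Borel space, jointly distributed with $Z$. With $(Z',U')$ an independent copy, its distortion is
$$
D(U)=\mathbf E\big\|Q_{Z,Z'}-\mathbf E[Q_{Z,Z'}\mid U,U']\big\|^2_{L^2}=\min_{\mu}\mathbf E\,\mathcal W_2^2(\nu_{Z,Z'},\mu_{U,U'}).
$$
The minimum is over families of laws $\mu_{u,u'}$ on $[-1,1]$. The two expressions agree because $\mathcal W_2$ is the $L^2$ distance between quantile functions. Taking the infimum over finite mixtures of representations, with weights $w_l$, put
$$
\mathcal R^*(\rho)=\inf\Big\{\sum_lw_lD(U_l):\ \sum_lw_l\,\mathrm{MI}(U_l;S)\le\rho\Big\}.
$$

Finally, let $\omega(m)=\inf_\chi D(\chi(Z))^{1/2}$, over measurable maps $\chi$ into $[m]$ such that $\chi(Z)$ determines $S$. By martingale convergence, $\omega(m)\to0$ in every model. If $Z$ takes at most $m$ values, then $\omega(m)=0$.

**Theorem 2.3 (Risk and leakage).** *We have $\mathcal R^*(0)=\mathcal R^*$. Let $K\le m\le n$.*

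*(i) For every predictor $\hat Y$ and every $k\ge1$,*
$$
\mathcal R^*-\mathcal R(\hat Y)\le 8\,\mathrm{Adv}_k(\hat Y)+c\Big(\omega(m)+\frac{\sqrt{\log m}}{k^{1/4}}+\sqrt{\frac{m\log n}{n}}\Big).
$$

*(ii) For every $\rho\ge0$,*
$$
0\le\mathcal R^*(\rho)-\mathcal R_n(\rho)\le c\Big(\omega(m)+(m/n)^{1/4}\sqrt{\log n}\Big).
$$

By (i), a predictor with risk at most $\mathcal R^*-\varepsilon$ on a large network has $\mathrm{Adv}_k\ge\varepsilon/16$, for a value of $k$ that depends neither on $n$ nor on the algorithm. The observer here knows the model and the algorithm and has no computational limit.

By (ii), $\mathcal R_n(\cdot)$ converges uniformly to $\mathcal R^*(\cdot)$. At every level of leakage it is therefore asymptotically optimal to pick an encoder, possibly at random, encode each individual separately, and decode each pair. In particular, leaking $o(n)$ nats buys no accuracy in the limit.

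**The case of node-driven scores.** By Lemma A.1, $\mathcal R^*$ is the smallest distortion of a representation independent of $S$. In a node-driven model this reads
$$
\mathcal R^*=\min_{\lambda,\,g}\ \min_{(\gamma_s)}\ \sum_{s,t}p_sp_t\iint\big|f^*((x,s),(x',t))-g(u,u')\big|^2\,d\gamma_s(x,u)\,d\gamma_t(x',u'),
$$
where $g$ is a kernel on a probability space with law $\lambda$, and $\gamma_s$ couples $P_s$ with $\lambda$. The terms $s=t$ form the Gromov–Wasserstein barycenter objective of [14]. The other terms ask the same couplings to align the scores across groups.

If $f^*(z,z')=(h(z)+h(z'))/2$, then $D(U)=\frac12\mathbf E\,\mathrm{Var}(h(Z)\mid U)$, and we recover the problem of [1].

If $f^*(z,z')=\langle\varphi(z),\varphi(z')\rangle$, with $\varphi$ valued in the unit ball of $\mathbb R^d$, we speak of a *dot-product model*. Put $v=\sum_sp_s\varphi(u_s,s)$ and $\Sigma(\pi)=\mathbf E_\pi vv^\top$. Then
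$$
\mathcal R^*=\|\mathbf E\,\varphi(Z)\varphi(Z)^\top\|_F^2-\max_{\pi\in\Pi}\|\Sigma(\pi)\|_F^2. \tag{3}
$$
Let $A=\Sigma(\pi^*)$. By Cauchy–Schwarz, $\pi^*$ also maximizes $\mathbf E_\pi\langle v,Av\rangle$, which is the multi-marginal form of a Wasserstein barycenter problem [23]. So the optimal fair embeddings follow a barycenter of the group embeddings, in the geometry given by that barycenter's own second moment.

## 3 General form of the estimator

We now observe one network and know nothing about the model. A base estimator returns $\hat F\in\mathcal M$, possibly through embeddings $\hat\varphi_i$ with $\hat F_{ij}=\langle\hat\varphi_i,\hat\varphi_j\rangle$. The input $\Lambda$ of the post-processing is $(\hat F,\mathbf S)$ or $((\hat\varphi_i)_i,\mathbf S)$. Its *orbit* is the set of its relabelings.

The procedure builds a template network and deals its positions to the individuals at random. It then lets members of the same group exchange positions.

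> **Algorithm 1.** Fix a criterion $\mathcal L$ with $\mathcal L(\Lambda^\tau,G^\tau)=\mathcal L(\Lambda,G)$ for all permutations $\tau$.
>
> 1. Draw a template $G$ from a law that depends on $\Lambda$ only through its orbit.
> 2. Draw an independent uniform permutation $\sigma$ of $[n]$.
> 3. Draw $\kappa$ uniformly among the minimizers of $\mathcal L(\Lambda,G^\kappa)$ over $\kappa\in\sigma\mathfrak S_{\mathbf S}$.
> 4. Output the score matrix $\hat Y$ of $G^\kappa$.

**Version A (general scores).** Templates are matrices, and $\mathcal L(\Lambda,G)=\|\hat F-G\|_n$. The template is the lexicographically first minimizer in
$$
\Psi^2(\hat F,\mathbf S)=\min_{G\in\mathcal M}\ \mathbf E_\sigma\min_{\kappa\in\sigma\mathfrak S_{\mathbf S}}\|\hat F-G^\kappa\|_n^2. \tag{4}
$$
The objective is unchanged when $(\hat F,\mathbf S)$ is relabeled, as step 1 requires. Problem (4) is a finite-sample barycenter problem. We do not claim that it can be solved efficiently.

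**Version B (dot products).** Assume that the $\hat\varphi_i$ lie in the unit ball of $\mathbb R^d$. Consider (3) for the empirical group frequencies and the empirical laws of the embeddings, dropping empty groups.

For each $A$ in a fixed $1/n$-net of the Frobenius unit ball, solve the linear program $\max_\pi\langle A,\Sigma(\pi)\rangle$. Sort the embeddings within groups beforehand, so that the solutions depend only on the orbit. Keep the solution $\hat\pi$ with the largest $\|\Sigma(\pi)\|_F$, and put $\hat A=\Sigma(\hat\pi)$.

The template consists of $n$ independent draws $v_1,\dots,v_n$ of $v$ under $\hat\pi$. The criterion is $-\sum_i\langle\hat\varphi_i,\hat Av_i\rangle$, and the output is $\hat Y_{ij}=\langle v_{\kappa(i)},v_{\kappa(j)}\rangle$. Step 3 is one linear assignment problem per group. In this version we break ties by giving the solver the members of each group in uniformly random order. The running time is $n^{O(d^2+K)}$.

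## 4 Statistical analysis

**Distribution-free fairness guarantees.** Let $N=(n_s)_s$ be the vector of group sizes. We say that $\hat Y$ is *fair given the sizes* if it is independent of $\mathbf S$ conditionally on $N$.

Some conditioning is unavoidable. A procedure that is unconditionally fair in all models has the same output law when everyone is in group 1 as when everyone is in group 2, whatever the scores in these groups. Its output law therefore cannot depend on the model.

**Proposition 4.1 (Fairness guarantee).** *If $\Lambda$ is exchangeable, the output of Algorithm 1 is fair given the sizes. In particular,*
$$
\mathrm{MI}(\hat Y;\mathbf S)\le(K-1)\log(n+1).
$$

The model of Section 2 plays no role here. The network may be sparse, the individuals may be dependent, and the base estimator may be trained on this same network. Any base estimator gives an exchangeable input on exchangeable data if it is run after a random relabeling that is then undone.

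**Proposition 4.2 (Uniform optimality).** *Consider any post-processing of $(\hat F,\mathbf S)$ that is fair given the sizes for every exchangeable input. For every exchangeable input, its output satisfies*
$$
\mathbf E\|\hat F-\hat Y\|_n^2\ge\mathbf E\,\Psi^2(\hat F,\mathbf S).
$$
*Version A attains equality.*

Thus a single procedure alters the base predictions least, for every $n$ and every distribution.

**Risk guarantees.** Consider a node-driven model, with $F_{ii}=f^*(Z_i,Z_i)$. The base estimator enters only through $\delta^2=\mathbf E\|\hat F-F\|_n^2$. Let $r_n=(K/n)^{2/\max(d,4)}$, multiplied by $\log n$ if $d=4$.

**Theorem 4.3 (Estimation guarantee).** *For every $m\ge K$, Version A satisfies*
$$
\mathcal R(\hat Y)^{1/2}\le2\delta+\Big(\mathcal R^*+c\,\omega(m)+c\sqrt{m/n}\Big)^{1/2}.
$$
*In a dot-product model of dimension $d$, Version B satisfies*
$$
\mathcal R(\hat Y)^{1/2}\le2\delta+\big(\mathcal R^*+c_d\,r_n\big)^{1/2}.
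$$

By Theorem 2.3 and Proposition 4.1, the risk tends to $\mathcal R^*$ for exchangeable inputs with $\delta\to0$. No density assumption is needed. The exponent in $r_n$ is the best possible, even with a perfect base estimator.

**Theorem 4.4 (Lower bound).** *For every $d$ there is a dot-product model of dimension $d$, with $K=2$ and $\mathcal R^*=0$, with the following property. Suppose that a post-processing of $(F,\mathbf S)$ is fair given the sizes in all two-group dot-product models of dimension $d$. Then in this model, for $n\ge n_0(d)$ and some $c_d>0$,*
$$
\mathcal R(\hat Y)\ge c_d\,n^{-2/\max(d,4)} .
$$

## 5 An exactly solvable example

Let $S$ be uniform on $\mathbb Z_K$, let $X$ be uniform on $\{\pm1\}^K$ and independent of $S$, and set
$$
f^*((x,s),(x',t))=x_t\,x'_s .
$$
Each individual has an attitude towards each group, and a pair scores $+1$ when their attitudes towards each other's groups agree.

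Given $\mathbf S$, every $F_{ij}$ is a uniform sign, so dyadic fairness costs nothing. Yet $F$ reveals the attributes. Take a known member $j$ of group $s$, and let $l$ range over other known members of one fixed group. The products $F_{il}F_{jl}$ are all equal if $S_i=s$, and are independent uniform signs otherwise.

**Proposition 5.1.** *In this model $\mathcal R^*=1-1/K$. For $n\ge4$, consider any fair predictor $\hat Y_{ij}=\psi(F_{ij},S_i,S_j,\zeta_{ij})$, with independent i.i.d. noise $\zeta_{ij}$ and $\psi$ symmetric in the two attributes. Its risk is at least $1$, the risk of predicting zero.*

*Proof.* A coupling is a random matrix $(u_{st})$ whose rows are uniform on $\{\pm1\}^K$. The objective in (1) equals $1-\mathbf Eg^2$, where $g=K^{-2}\sum_{s,t}u_{st}u'_{ts}$. With $M_{st,s't'}=\mathbf E\,u_{st}u_{s't'}$, Cauchy–Schwarz gives
$$
\mathbf Eg^2=K^{-4}\sum M_{st,s't'}M_{ts,t's'}\le K^{-4}\|M\|_F^2.
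$$
For fixed $s,s'$, the $K\times K$ block of $M$ is the cross-covariance of two isotropic vectors. Its operator norm is at most $1$, so its squared Frobenius norm is at most $K$. Hence $\mathbf Eg^2\le1/K$. Equality holds for $u_{st}=\epsilon_{s+t}$, with i.i.d. uniform signs $\epsilon_r$.

For the second claim, write $\mathbf E[\hat Y_{ij}\mid Z_i,Z_j]=a_{S_iS_j}+b_{S_iS_j}F_{ij}$. Fairness forces $a_{st}$ to be a constant $a$. Given $(S_1,\dots,S_4)=(s,t,s',t)$,
$$
\mathbf E(\hat Y_{12}-a)(\hat Y_{23}-a)(\hat Y_{34}-a)(\hat Y_{41}-a)=b_{st}^2b_{s't}^2\,\mathbf 1_{\{s=s'\}}.
$$
By fairness this does not depend on $s'$, so $b_{st}=0$. Then $\mathbf E F_{ij}\hat Y_{ij}=0$, and the risk is at least $1$. ∎

For one individual at a time, transforming the score is optimal [1]. On a network it can be useless, and one has to transport the individuals.

## 6 Conclusion and perspectives

The price of Demographic Parity on a large network is the value of a Gromov–Wasserstein barycenter problem. Node representations attain it, and no algorithm improves on it without exposing attributes. For node-driven scores it can be approached with exact distribution-free fairness.

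Three questions remain open. Our risk bounds for the estimator do not cover pair features, whose conditional ranks are unknown. We do not know the exact rate of convergence in Theorem 2.3. Finally, our procedures use the sensitive attributes at prediction time, and it would be useful to know the price of doing without them.

# Appendix

Appendix A proves Theorems 2.2 and 2.3. Appendix B proves Propositions 4.1 and 4.2, and Appendices C and D prove Theorems 4.3 and 4.4.

We use two elementary facts. For $a,b,y\in[-1,1]$, we have $|(a-y)^2-(b-y)^2|\le4|a-b|$. For laws on $[-1,1]$, gluing an optimal coupling to a maximal coupling gives
$$
|\mathcal W_2^2(\alpha,\beta)-\mathcal W_2^2(\alpha',\beta)|\le4\,\mathrm{TV}(\alpha,\alpha'). \tag{5}
$$

## A Characterization of the optimum

For a representation $U$, put $\Delta(U)=\mathrm{TV}(\mathrm{Law}(U,S),\mathrm{Law}(U)\otimes p)$.

**Lemma A.1.**

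*(a) The minimum in (1) is attained, and equals the minimum of $D(U)$ over $U$ independent of $S$. Hence $\mathcal R^*(0)=\mathcal R^*$.*

*(b) Every representation satisfies $D(U)\ge\mathcal R^*-8\Delta(U)$.*

*(c) For $\rho,\varepsilon\ge0$, we have $\mathcal R^*(\rho+\varepsilon)\ge\mathcal R^*(\rho)-6\sqrt\varepsilon$.*

*Proof.* (a) Put $\bar Q(u,u')=\sum_{s,t}p_sp_tQ_{(u_s,s),(u'_t,t)}$. This is the quantile function of the inner barycenter in (1), so the objective equals
$$
\mathbf E\|Q_{Z,Z'}\|^2-\iint\|\bar Q\|^2\,d\pi\,d\pi. \tag{6}
$$
By Jensen's inequality, $Q\mapsto\bar Q$ is a contraction from $L^2(P\otimes P)$ to $L^2(\pi\otimes\pi)$ for every $\pi\in\Pi$. Approximating $Q$ by bounded continuous kernels shows that (6) is a uniform limit of weakly continuous functions of $\pi$. The set $\Pi$ is weakly compact, so the minimum is attained.

Given $\pi$, draw $U\sim\pi$ independently of $S$ and let $X=U_S$. This representation is independent of $S$, and its distortion is (6).

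Conversely, let $U$ be independent of $S$. Given $U$, draw $\tilde U_s\sim\mathrm{Law}(X\mid U,S=s)$ for each $s$. By independence, $\mathrm{Law}(\tilde U)\in\Pi$ and
$$
\mathbf E[Q_{Z,Z'}\mid U,U']=\mathbf E[\bar Q(\tilde U,\tilde U')\mid U,U'].
$$
By Jensen's inequality, $D(U)$ is at least the value of (6) at $\mathrm{Law}(\tilde U)$.

(b) Given $S=s$, couple $U$ maximally with a variable $\bar U$ of law $\mathrm{Law}(U)$. Then $\bar U$ is independent of $S$, and $\mathbf P(\bar U\ne U)=\Delta(U)$. Using for $\bar U$ the family $\mu$ that is optimal for $U$ gives $\mathcal R^*\le D(\bar U)\le D(U)+8\Delta(U)$.

(c) By (b) and the inequalities of Pinsker and Jensen, $\mathcal R^*(\varepsilon)\ge\mathcal R^*-8\sqrt{\varepsilon/2}$. The function $\mathcal R^*(\cdot)$ is convex by construction, so $\mathcal R^*(\rho)-\mathcal R^*(\rho+\varepsilon)\le\mathcal R^*(0)-\mathcal R^*(\varepsilon)$. ∎

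The next lemma is the main step. It extracts a representation from an arbitrary predictor. An individual is represented by the posterior law of their cell, given the prediction and the cells of a few other individuals.

Fix $K\le m\le n$ and a map $\chi$ as in the definition of $\omega(m)$. Write $\omega=D(\chi(Z))^{1/2}$ and $C_i=\chi(Z_i)$, and let $q$ be the law of $C_i$. Let $I,J,T_1,T_2,\dots$ be i.i.d. uniform on $[n]$ and independent of everything else. Put
$$
W_t=\big(\hat Y,(T_l,C_{T_l})_{l\le t}\big).
$$

**Lemma A.2.** *For every predictor and every integer $t_0\ge1$ there is $0\le t<t_0$ such that the following holds with $W=W_t$. One can construct a finitely valued function $\theta$ of $W$, a finitely valued function $B_I$ of $(W,I)$, and a variable $Z^\circ=(X^\circ,S^\circ)$ such that:*

*(a) $Z^\circ\sim P$ given $\theta$, so the conditional law of $(Z^\circ,B_I)$ defines a representation $U_\theta$;*

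*(b) $\mathbf P(S^\circ\ne S_I)\le3\sqrt{m/n}$;*

*(c) $\mathbf E\,D(U_\theta)\le\mathcal R(\hat Y)+c\big(\omega+\sqrt{(\log m)/t_0}+\sqrt{m(\log n)/n}\big)$.*

*Proof.* **Step 1: discretization.** Let $\tilde Q_{a,a'}=\mathbf E[Q_{Z,Z'}\mid\chi(Z)=a,\chi(Z')=a']$, the quantile function of a law $\tilde\nu_{a,a'}$. Extend $V$ symmetrically, with fresh uniform variables on the diagonal. Put $\tilde F_{ij}=\tilde Q_{C_i,C_j}(V_{ij})$. For $i\ne j$ we have $\mathbf E(F_{ij}-\tilde F_{ij})^2=\omega^2$. Hence
$$
\mathbf E(\tilde F_{IJ}-\hat Y_{IJ})^2\le\mathcal R(\hat Y)+4\omega+4/n. \tag{7}
$$

**Step 2: pinning.** Let $h_t=H(C_I\mid W_t,I)\in[0,\log m]$. Since $J$ can play the role of $T_{t+1}$,
$$
h_t-h_{t+1}=\mathrm{MI}(C_I;C_J\mid W_t,I,J).
$$
So this quantity is at most $(\log m)/t_0$ for some $t<t_0$. Fix such a $t$.

Let $A_i=\mathrm{Law}(C_i\mid W)$. Round it to a probability vector $B_i$ whose entries are multiples of $n^{-2}$, with $\mathrm{TV}(A_i,B_i)\le m/n^2\le1/n$. Each $B_i$ takes at most $(n^2+1)^m$ values. Put $\theta=n^{-1}\sum_i\delta_{B_i}$.

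Define a second law $\tilde{\mathbf P}$ for $(W,I,J,C_I,C_J)$ as follows. Keep the law of $(W,I,J)$, and draw the last two coordinates from $B_I\otimes B_J$, even when $I=J$. By Pinsker's inequality, its total variation distance from the true law is at most
$$
\eta=\sqrt{(\log m)/(2t_0)}+2/n .
$$

**Step 3: the conditional law of the prediction.** Let $\Gamma=(\theta,B_I,B_J)$, $\Xi=(\Gamma,C_I,C_J)$ and $\mu_\Gamma=\mathrm{Law}(\hat Y_{IJ}\mid\Gamma)$. Both $\Gamma$ and $\hat Y_{IJ}$ are functions of $(W,I,J)$. Under $\tilde{\mathbf P}$, the law of $(C_I,C_J)$ given $(W,I,J)$ depends only on $\Gamma$. So under $\tilde{\mathbf P}$ the law of $\hat Y_{IJ}$ given $\Xi$ is $\mu_\Gamma$.

Returning to the true law moves each of $\mathrm{Law}(\Xi,\hat Y_{IJ})$ and $\mathrm{Law}(\Xi)\otimes\mu_\Gamma$ by at most $\eta$. Therefore
$$
\mathbf E\,\mathrm{TV}\big(\mathrm{Law}(\hat Y_{IJ}\mid\Xi),\mu_\Gamma\big)\le2\eta. \tag{8}
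$$

**Step 4: the conditional law of the score.** Write $\mathbf B=(B_i)_i$ and $\mathbf C=(C_i)_i$. The $V_{ij}$, $i\le j$, are independent of each other and of $\mathbf C$. Thus
$$
\sum_{i\le j}\mathrm{MI}(V_{ij};\mathbf B,\mathbf C)\le\mathrm{MI}(V;\mathbf B,\mathbf C)=\mathrm{MI}(V;\mathbf B\mid\mathbf C)\le nm\log(n^2+1).
$$
Average over the $n^2$ ordered pairs and apply Pinsker's inequality. The law of $V_{IJ}$ given $(\mathbf B,\mathbf C,I,J)$ is then at expected total variation distance at most $\eta'=\sqrt{m\log(n^2+1)/n}$ from uniform. Since $\Xi$ is a function of these variables, convexity gives
$$
\mathbf E\,\mathrm{TV}\big(\mathrm{Law}(\tilde F_{IJ}\mid\Xi),\tilde\nu_{C_I,C_J}\big)\le\eta'. \tag{9}
$$

Given $\Xi$, the pair $(\tilde F_{IJ},\hat Y_{IJ})$ couples its two conditional laws. Use (5), (8) and (9), and then pass to $\tilde{\mathbf P}$:
$$
\mathbf E(\tilde F_{IJ}-\hat Y_{IJ})^2\ge\tilde{\mathbf E}\,\mathcal W_2^2(\tilde\nu_{C_I,C_J},\mu_\Gamma)-4\eta'-12\eta. \tag{10}
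$$
Under $\tilde{\mathbf P}$ and given $W$, the pairs $(B_I,C_I)$ and $(B_J,C_J)$ are i.i.d. with law $\theta(db)\,b(da)$. This law depends only on $\theta$, so the same holds given $\theta$.

**Step 5: correcting the marginal.** The second marginal of $\theta(db)\,b(da)$ is $q_\theta=n^{-1}\sum_iB_i$. The vector $n^{-1}\sum_iA_i$ is the conditional expectation, given $W$, of the empirical law of $\mathbf C$. Hence
$$
\mathbf E\,\mathrm{TV}(q_\theta,q)\le1/n+\tfrac12\sqrt{m/n}.
$$
Given $(W,I)$, couple $C_I$ maximally with $\tilde C\sim B_I$. Obtain $C^\circ$ by applying to $\tilde C$ the Markov kernel of a maximal coupling of $q_\theta$ with $q$. Finally, draw $Z^\circ$ from $P$ conditioned on $\chi(Z)=C^\circ$. Then (a) holds. So does (b), because $\mathbf P(C^\circ\ne C_I)\le2/n+\frac12\sqrt{m/n}$.

To bound $D(U_\theta)$, use the family $\mu_{(\theta,b,b')}$ and two conditionally independent copies of $(B_I,\tilde C,C^\circ,Z^\circ)$. By Pythagoras' theorem, replacing $Q$ by its cell average $\tilde Q$ lowers the cost by exactly $\omega^2$. Replacing $C^\circ$ by $\tilde C$ in both copies changes it by at most $8\,\mathrm{TV}(q_\theta,q)$. Therefore
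$$
\mathbf E\,D(U_\theta)\le\omega^2+8\,\mathbf E\,\mathrm{TV}(q_\theta,q)+\tilde{\mathbf E}\,\mathcal W_2^2(\tilde\nu_{C_I,C_J},\mu_\Gamma).
$$
Since $\omega\le1$, this proves (c) together with (7) and (10). ∎

**Proof of Theorem 2.3(ii).** Take a mixture that is feasible for $\mathcal R^*(\rho)$. Draw its index $l$ once, and encode the individuals independently by the $l$-th representation, obtaining $U_1,\dots,U_n$. Predict
$$
\hat Y_{ij}=\mathbf E[Q_{Z_i,Z_j}\mid l,U_i,U_j]\,(V_{ij}).
$$
The risk is the average distortion of the mixture. The prediction is a function of $(l,(U_i)_i,V)$, whose mutual information with $\mathbf S$ is at most $n\rho$. So $\mathcal R_n(\rho)\le\mathcal R^*(\rho)$.

Conversely, suppose that $\mathrm{MI}(\hat Y;\mathbf S)\le n\rho$, and apply Lemma A.2 with $t_0=\lceil\sqrt n\rceil$. We have $\mathrm{MI}(W;\mathbf S)\le n\rho+t\log m$, so
$$
H(S_I\mid W,I)\ge\tfrac1nH(\mathbf S\mid W)\ge H(S)-\rho-\frac{\log m}{\sqrt n}.
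$$
Moreover,
$$
H(S^\circ\mid\theta,B_I)\ge H(S^\circ\mid W,I)\ge H(S_I\mid W,I)-H(S_I\mid S^\circ).
$$
By Fano's inequality and Lemma A.2(b), $H(S_I\mid S^\circ)\le c\sqrt{m/n}\,\log n$. The finite mixture $(U_\theta)$ therefore has average leakage
$$
H(S)-H(S^\circ\mid\theta,B_I)\le\rho+\varepsilon,\qquad\varepsilon=c\sqrt{m/n}\,\log n .
$$
By Lemma A.1(c), $\mathbf E\,D(U_\theta)\ge\mathcal R^*(\rho)-6\sqrt\varepsilon$. Combine this with Lemma A.2(c) and take the infimum over $\chi$. ∎

**Proof of Theorem 2.3(i).** Apply Lemma A.2 with $t_0=\lceil\sqrt k\rceil$, and put
$$
a=\mathrm{TV}\big(\mathrm{Law}(W,I,S_I),\mathrm{Law}(W,I)\otimes p\big).
$$
Since $(\theta,B_I)$ is a function of $(W,I)$, Lemma A.2(b) gives $\mathbf E\Delta(U_\theta)\le a+3\sqrt{m/n}$. By Lemmas A.1(b) and A.2(c), it suffices to prove
$$
a\le\mathrm{Adv}_k(\hat Y)+c\sqrt{t_0(\log m)/k}. \tag{11}
$$

Write $W=(\hat Y,T,C_T)$. The observer does not know the cells $C_T$, but can try all their possible values. Choose a $\{0,1\}$-valued $\psi$ with
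$$
a=\mathbf E\Big[\psi(W,I,S_I)-\sum_sp_s\psi(W,I,s)\Big].
$$
For $\gamma\in[m]^t$, define
$$
y_\gamma(i)=\psi(\hat Y,T,\gamma,i,S_i)-\sum_sp_s\psi(\hat Y,T,\gamma,i,s),\qquad\bar y_\gamma=\frac1n\sum_iy_\gamma(i).
$$
Then $a=\mathbf E\bar y_{C_T}\le\mathbf E\max_\gamma\bar y_\gamma$.

Let $\hat\gamma$ maximize $k^{-1}\sum_ly_\gamma(L_l)$. Given $(\hat Y,T,\mathbf S)$, this is an average of i.i.d. variables in $[-1,1]$ with mean $\bar y_\gamma$. Hoeffding's maximal inequality gives
$$
\mathbf E\bar y_{\hat\gamma}\ge a-2\sqrt{2\log(2m^t)/k}.
$$
On the other hand, $\mathbf E\bar y_{\hat\gamma}=\mathbf Ey_{\hat\gamma}(I)$. The test $s\mapsto\psi(\hat Y,T,\hat\gamma,I,s)$ uses only the observer's data and the independent variable $T$. Hence $\mathbf Ey_{\hat\gamma}(I)\le\mathrm{Adv}_k(\hat Y)$, which proves (11). ∎

**Proof of Theorem 2.2.** Existence is Lemma A.1(a). Given $\mathbf S$, the $U_i$ are i.i.d. with law $\pi^*$, and $V$ is an independent uniform array. So the predictor (2) is fair. Its risk is $D(U_1)=\mathcal R^*$. The limit follows from Theorem 2.3(ii) at $\rho=0$, by letting $n\to\infty$ and then $m\to\infty$. ∎

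## B Proofs of Propositions 4.1 and 4.2

**Proof of Proposition 4.1.** Let $O$ be the orbit of $\Lambda$. By exchangeability and step 1, $\Lambda$ is uniform on $O$ given $(O,G)$. In particular, $\mathbf S$ is then uniform on the attribute vectors with sizes $N$.

Condition also on $\mathbf S=\mathbf s$, and fix $\tau\in\mathfrak S_{\mathbf s}$. Then $\Lambda^\tau$ has the same law as $\Lambda$. Since $\mathcal L(\Lambda^\tau,G^{\kappa\tau})=\mathcal L(\Lambda,G^\kappa)$, replacing $\Lambda$ by $\Lambda^\tau$ multiplies the set of minimizers in step 3 by $\tau$ on the right. Both tie-breaking rules respect this translation. So $\kappa\tau$ has the same law as $\kappa$.

The coset $\kappa\mathfrak S_{\mathbf s}=\sigma\mathfrak S_{\mathbf s}$ is uniform. It follows that $\kappa$ is a uniform permutation, whatever the value of $(O,G,\mathbf s)$.

Thus, given $(O,G,\kappa)$, the vector $\mathbf S$ is still uniform on the vectors with sizes $N$. As $(\hat Y,N)$ is a function of $(O,G,\kappa)$, the first claim follows. Finally, $\mathrm{MI}(\hat Y;\mathbf S)=\mathrm{MI}(\hat Y;N)\le H(N)\le(K-1)\log(n+1)$. ∎

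**Proof of Proposition 4.2.** Every exchangeable law is a mixture of uniform laws on orbits, and $\Psi$ is constant on orbits. It is therefore enough to treat the input $(M^\alpha,\mathbf s^\alpha)$, with $(M,\mathbf s)$ fixed and $\alpha$ a uniform permutation.

For this input, $\hat Y$ is independent of $\mathbf s^\alpha$. The values of $\mathbf s^\alpha$ are in bijection with the cosets $\alpha^{-1}\mathfrak S_{\mathbf s}$, so this coset is uniform given $\hat Y$. Hence
$$
\mathbf E\|M^\alpha-\hat Y\|_n^2=\mathbf E\|M-\hat Y^{\alpha^{-1}}\|_n^2\ge\mathbf E\min_{\kappa\in\alpha^{-1}\mathfrak S_{\mathbf s}}\|M-\hat Y^\kappa\|_n^2\ge\Psi^2(M,\mathbf s). \tag{12}
$$
Version A attains equality by its definition. ∎

## C Proof of Theorem 4.3

Including the diagonal changes the risk by at most $4/n$. We will use the inequality $\sqrt{(a+\delta)^2+b}\le\delta+\sqrt{a^2+b}$, valid for $a,b,\delta\ge0$, to collect remainders under the square root.

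**Version A.** The map $M\mapsto\Psi(M,\mathbf S)$ is $1$-Lipschitz for $\|\cdot\|_n$, being a minimum of $L^2$ norms of distances to sets. So
$$
(\mathbf E\|F-\hat Y\|_n^2)^{1/2}\le\delta+(\mathbf E\Psi^2(\hat F,\mathbf S))^{1/2}\le2\delta+(\mathbf E\Psi^2(F,\mathbf S))^{1/2}.
$$

Draw $U_1,\dots,U_n$ i.i.d. from $\pi^*$, independently of the data. Let $G_{ij}=\bar Q(U_i,U_j)$, which is a number in a node-driven model. The matrix $G$ is exchangeable and independent of $(F,\mathbf S)$, so
$$
\mathbf E\Psi^2(F,\mathbf S)\le\mathbf E\min_{\tau\in\mathfrak S_{\mathbf S}}\|F-G^\tau\|_n^2 .
$$
Put $Z_i'=(U_{i,S_i},S_i)$ and $F'_{ij}=f^*(Z'_i,Z'_j)$. The $Z'_i$ are i.i.d. with law $P$, and $\mathbf E\|F'-G\|_n^2\le\mathcal R^*+4/n$.

Fix $\chi$ and $\omega$ as in Appendix A, and let $\varepsilon$ be the total variation distance between the empirical laws of $(\chi(Z_i))_i$ and $(\chi(Z'_i))_i$. Then $\mathbf E\varepsilon\le\sqrt{m/n}$. The two samples have the same attributes, and cells determine attributes. So some $\tau\in\mathfrak S_{\mathbf S}$ satisfies $\chi(Z'_{\tau(i)})=\chi(Z_i)$ for all but $\varepsilon n$ indices.

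Comparing $F$ and $F'$ with their cell averages gives
$$
\mathbf E\,n^{-2}\sum_{i,j}|F_{ij}-F'_{\tau(i)\tau(j)}|\le2\omega+4/n+4\sqrt{m/n}.
$$
Hence $\mathbf E\|F-G^\tau\|_n^2\le\mathcal R^*+c\,\omega+c\sqrt{m/n}$. Taking the infimum over $\chi$ proves the first bound.

**Version B.** For laws on the unit ball of $\mathbb R^d$, let $\mathcal C(\alpha,\beta)$ be the maximum of $\mathbf E\langle x,y\rangle$ over their couplings. By Kantorovich duality, with potentials that may be taken convex and $1$-Lipschitz,
$$
|\mathcal C(\alpha,\beta)-\mathcal C(\alpha,\beta')|\le\sup_{h\text{ convex, }1\text{-Lipschitz}}\Big|\int h\,d(\beta-\beta')\Big|.
$$
We use the following known bound. It comes from Bronshtein's entropy estimate and chaining; see the proof of Theorem 2 in [22].

**Lemma C.1.** *If $\beta'$ is the empirical law of $k$ independent draws from $\beta$, the expectation of this supremum is at most $c_d\,k^{-2/\max(d,4)}$, multiplied by $\log(1+k)$ if $d=4$.*

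By concavity, the average of these bounds over $k=n_s$, with weights $\hat p_s=n_s/n$, is at most $c_dr_n$.

We also need a linearization. Let $(x,v)$ be a bounded random pair with second moment matrices $\Sigma_x,\Sigma_v$, and let $(x',v')$ be an independent copy. For every matrix $A$,
$$
\begin{aligned}
\mathbf E(\langle x,x'\rangle-\langle v,v'\rangle)^2&=\|\Sigma_x\|_F^2+\|\Sigma_v\|_F^2-2\|\mathbf Exv^\top\|_F^2\\
&\le\|\Sigma_x\|_F^2+\|\Sigma_v\|_F^2+2\|A\|_F^2-4\,\mathbf E\langle x,Av\rangle .
\end{aligned} \tag{13}
$$

For $M\in\mathcal M$, let $\mathcal G(M)$ be the value (1) in the empirical model, where $Z$ is uniform on $\{(i,S_i)\}_{i\le n}$ and the scores are $M$. By Lemma A.1(a), $\sqrt{\mathcal G}$ is a minimum of seminorms bounded by $\|\cdot\|_n$. It is therefore $1$-Lipschitz.

*First step: $\mathbf E[\|\hat F-\hat Y\|_n^2\mid\Lambda]\le\mathcal G(\hat F)+c_dr_n$.* Let $\Sigma_0$ maximize $\|\Sigma(\pi)\|_F$ in the empirical problem. Its norm is at most $1$, so some net point $A$ has $\langle A,\Sigma_0\rangle\ge\|\Sigma_0\|_F-1/n$. Hence $\|\hat A\|_F\ge\|\Sigma_0\|_F-1/n$. With $\hat\Sigma=n^{-1}\sum_i\hat\varphi_i\hat\varphi_i^\top$, formula (3) gives
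$$
\|\hat\Sigma\|_F^2-\|\hat A\|_F^2\le\mathcal G(\hat F)+2/n .
$$
Apply (13) to the empirical law of $(\hat\varphi_i,v_{\kappa(i)})$, with $A=\hat A$. The second term has conditional expectation at most $\|\hat A\|_F^2+1/n$.

For the last term, let $\hat\alpha_s$ be the empirical law of the embeddings in group $s$, and $\beta$ the law of $\hat Av$ under $\hat\pi$. The assignment step attains $\sum_s\hat p_s\mathcal C(\hat\alpha_s,\hat\beta_s)$, where $\hat\beta_s$ is the empirical law of $n_s$ independent draws from $\beta$. The coupling $\hat\pi$ shows that
$$
\sum_s\hat p_s\,\mathcal C(\hat\alpha_s,\beta)\ge\mathbf E_{\hat\pi}\langle v,\hat Av\rangle=\|\hat A\|_F^2 .
$$
Lemma C.1 now proves the first step.

*Second step: $\mathbf E\,\mathcal G(F)\le\mathcal R^*+c_dr_n$.* Let $v$ have its law under $\pi^*$, let $A=\Sigma(\pi^*)$, and let $\beta$ be the law of $Av$. Let $\alpha_s$ and $\hat\alpha_s$ be the true and empirical laws of $\varphi(Z)$ in group $s$.

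Couple each empirical group with $v$ so as to attain $\mathcal C(\hat\alpha_s,\beta)$. In the empirical model this makes $v$ a representation independent of the attribute. By Lemma A.1(a) and (13),
$$
\mathcal G(F)\le\Big\|\frac1n\sum_i\varphi(Z_i)\varphi(Z_i)^\top\Big\|_F^2+3\|A\|_F^2-4\sum_s\hat p_s\,\mathcal C(\hat\alpha_s,\beta).
$$
The first term has expectation at most $\|\mathbf E\varphi\varphi^\top\|_F^2+1/n$. Apply Lemma C.1 given $\mathbf S$, and use $\mathbf E\hat p_s=p_s$. The last sum has expectation at least
$$
\sum_sp_s\,\mathcal C(\alpha_s,\beta)-c_dr_n\ge\|A\|_F^2-c_dr_n .
$$
The second step follows from (3).

Combining the two steps with the Lipschitz property of $\sqrt{\mathcal G}$ gives
$$
(\mathbf E\|F-\hat Y\|_n^2)^{1/2}\le\delta+\Big(\big(\sqrt{\mathbf E\mathcal G(F)}+\delta\big)^2+c_dr_n\Big)^{1/2}\le2\delta+(\mathcal R^*+c_dr_n)^{1/2}. \qquad∎
$$

## D Proof of Theorem 4.4

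Throughout, $p_1=p_2=1/2$ and $\varphi(x,s)=x$.

**Step 1: fairness holds on each orbit.** We use a completeness argument going back to [24]. Fix $x_1,\dots,x_n$ in the unit ball, with Gram matrix $M$, and a vector $\mathbf s$ in which both groups occur. For weights $w_i>0$, consider the model in which $P_s$ is proportional to $\sum_{i:s_i=s}w_i\delta_{x_i}$.

Let $\mathcal K$ be the Markov kernel of the post-processing, and $\mathcal E$ a Borel set. For $\mathbf s'$ with the same sizes as $\mathbf s$, the probability $\mathbf P(\hat Y\in\mathcal E\mid\mathbf S=\mathbf s')$ equals, up to a factor independent of $\mathbf s'$,
$$
\sum_{\alpha:[n]\to[n],\ \mathbf s^\alpha=\mathbf s'}\ \prod_iw_{\alpha(i)}\ \mathcal K(M^\alpha,\mathbf s';\mathcal E).
$$
By fairness, this polynomial in $w$ does not depend on $\mathbf s'$. Neither does its coefficient of $w_1\cdots w_n$, which is the sum over bijections $\alpha$.

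So the output is independent of the attributes when the input is uniform on the orbit of $(M,\mathbf s)$. This is also trivially true if only one group occurs. By (12), in every such dot-product model,
$$
\mathcal R(\hat Y)\ge\mathbf E\Psi^2(F,\mathbf S)-4/n. \tag{14}
$$

**Step 2: reduction to a Wasserstein distance.** For $M\in\mathcal M$, define the walk counts
$$
y_i(M)=\big(((M/n)^l\mathbf 1)_i\big)_{l=1}^d\in\mathbb R^d .
$$
They satisfy $y_i(M^\kappa)=y_{\kappa(i)}(M)$. Since $\|M/n\|_{\rm op}\le\|M\|_n\le1$, telescoping the powers gives
$$
\frac1n\sum_i|y_i(M)-y_i(M')|^2\le d^3\|M-M'\|_n^2 .
$$

Let $G$ attain $\Psi(F,\mathbf S)$. Let $\alpha_s$ and $\beta_{s,\sigma}$ be the empirical laws of $y_i(F)$ and $y_{\sigma(i)}(G)$ over $\{i:S_i=s\}$. For every $\kappa\in\sigma\mathfrak S_{\mathbf S}$,
$$
d^3\|F-G^\kappa\|_n^2\ge\sum_s\hat p_s\,\mathcal W_2^2(\alpha_s,\beta_{s,\sigma}).
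$$
The average $\beta=\mathbf E_\sigma\beta_{s,\sigma}$ does not depend on $s$. By convexity of $\mathcal W_2^2$ and the triangle inequality,
$$
d^3\Psi^2(F,\mathbf S)\ge\sum_s\hat p_s\mathcal W_2^2(\alpha_s,\beta)\ge\hat p_1\hat p_2\,\mathcal W_2^2(\alpha_1,\alpha_2).
$$

Let $\bar X$ and $\hat\Sigma$ be the empirical mean and second moment of the $X_i$. Then $y_i(F)=\hat BX_i$, where $\hat B$ has rows $(\hat\Sigma^{l-1}\bar X)^\top$, $l\le d$. With $\hat P_s$ the empirical law of the features in group $s$, and $\sigma_{\min}$ the smallest singular value,
$$
d^3\Psi^2(F,\mathbf S)\ge\hat p_1\hat p_2\,\sigma_{\min}(\hat B)^2\,\mathcal W_2^2(\hat P_1,\hat P_2). \tag{15}
$$

**Step 3: the models.** We take $X$ independent of $S$. The representation $U=X$ then shows that $\mathcal R^*=0$.

For $d>4$, let $X$ be uniform on an axis-parallel box inside the unit ball. Choose distinct side lengths and a center $x_0$ with no zero coordinate. The second moment is $\Sigma=D_0+x_0x_0^\top$, where $D_0$ is diagonal with distinct entries. The vectors $\Sigma^{l-1}x_0$, $l\le d$, span the same space as the vectors $D_0^{l-1}x_0$. By Vandermonde's determinant, this space is $\mathbb R^d$. So, with probability tending to one, $\sigma_{\min}(\hat B)\ge c_d$ and $\hat p_1,\hat p_2\ge1/4$.

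The density is bounded. So for $b_d$ small enough, a given point has another sample point within distance $b_dn^{-1/d}$ with probability at most $1/32$. By Markov's inequality, with probability at least $3/4$ at most $n/8$ points have such a neighbor. On the intersection of these events, half of group 1 must move by at least $b_dn^{-1/d}$, and
$$
\mathcal W_2^2(\hat P_1,\hat P_2)\ge\tfrac12b_d^2\,n^{-2/d}.
$$
The claim follows from (14) and (15).

For $d\le4$, let $X$ be uniform on $\{0,e_1\}$, and apply (15) in dimension one. Then $\hat B=\bar X\to1/2$. The quantity $\mathcal W_2^2(\hat P_1,\hat P_2)$ is the absolute difference between the frequencies of $e_1$ in the two groups. By the central limit theorem, it exceeds $c\,n^{-1/2}$ with probability at least $3/4$ for large $n$. Again (14) and (15) give the claim. ∎
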